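\documentclass[twocolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{defi}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Short Proofs of the Capacity Bounds for Molecular Communication with Limited Molecule Production Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short proofs of the five capacity theorems of Bafghi, Gohari, Mirmohseni and Nasiri-Kenari for a Poisson Molecular Communication (MC) channel whose transmitter refills its storage by a non-decreasing production function. The proofs replace the recursion for the storage level by one inequality per time-slot. For the channel with Inter-symbol Interference (ISI) and a concave production function, the hardest step of the original work, that a pre-filtered codeword can still be transmitted, becomes a single application of Jensen's inequality. For the channel without ISI, a cyclic shift of the codewords replaces the outage analysis when the storage is unbounded, and concatenation of codewords replaces the appeal to ergodic theory when it is finite. All five theorems are proved under their original hypotheses.
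\end{abstract}

\section{Introduction}
A molecular transmitter can release only the molecules that it has already produced. Bafghi \emph{et al.}~\cite{BGMN} model this by a storage whose level evolves as $s_{i+1}=f(s_i-x_i)$, where $x_i\le s_i$ is the amount released and $f$ is non-decreasing. They prove three theorems for the Poisson channel without \textit{Inter-Symbol Interference} (ISI) and two for the channel with ISI. The most demanding is their Theorem~4, which is our main target. It says that if $f$ is concave, a transmitter that knows the channel achieves the capacity of any more dispersed channel, although the receiver knows only the latter.

The difficulty lies in the recursion, since the true storage level is a nonlinear function of the entire past. We avoid computing this level. Instead, we look for \emph{reserves} $r_i\ge0$, amounts that the transmitter promises to keep, such that
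$$x_i+r_i\le f(r_{i-1}).$$
Each use of the storage constraint then becomes a short check. Averaging the inequality over a random delay gives Theorem~\ref{thm4}. Summing it, and taking constant reserves, gives the two bounds of Theorem~\ref{thm1}. Partial sums of a rotated codeword give Theorem~\ref{thm2}, and joining reserve sequences gives Theorem~\ref{thm3}.

Since \cite{BGMN} presents all five theorems as main results, we prove them all, with the same numbering. We use no result of \cite{BGMN} or of the \textit{Energy Harvesting} (EH) literature. The only outside tools are Jensen's inequality, basic properties of entropy, and three textbook facts stated in Section~\ref{cap}.

\subsection{Related works}
The Poisson ISI channel is studied in \cite{Aminian}, and modulation under production and storage limits in \cite{Khaloopour}. The closest work is \cite{BGMN} itself, and we know of no later simplification of its proofs.

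The filtering scheme for Theorem~\ref{thm4} is that of \cite{BGMN}. There, the filtered codeword is shown to be admissible in an appendix. The proof is an induction with a strengthened hypothesis, which carries the convolution through two chains of inequalities and uses Jensen's inequality in each. Our proof also rests on monotonicity and concavity, but it uses them separately. The induction then involves no convolution and takes one line, and the convolution needs no induction. Relaxing a state equation to an inequality is a familiar device, known as free disposal in growth theory~\cite{Stokey}. Surplus energy is discarded in a similar spirit in~\cite{Shaviv}.

For Theorem~\ref{thm2}, \cite{BGMN} refers to the save-and-transmit analysis of Ozel and Ulukus~\cite{Ozel}, both for a reduction to bounded inputs and for a bound on the probability of an outage. We keep the initial saving period. The outage bound is replaced by the rotation argument behind the cycle lemma of Dvoretzky and Motzkin~\cite{DM}, so that no outage ever occurs.

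For Theorem~\ref{thm3}, \cite{BGMN} invokes a coding result for asymptotically mean stationary inputs~\cite{Rajesh}. We keep the entropy calculation of \cite{BGMN}, but obtain achievability by concatenating blocks. This idea was used for EH channels by Jog and Anantharam~\cite[Theorem~2.1]{Jog} and in \cite{Shaviv,Mao}.

Theorems~\ref{thm1} and~\ref{thm5} already have short proofs in \cite{BGMN}. We follow the same ideas in a more compact form, and we supply a limiting step that is left implicit there (Lemma~\ref{lem:cont}).

Section~\ref{model} describes the model and introduces the reserves. Section~\ref{noISI} treats the channel without ISI, and Section~\ref{ISI} the channel with ISI. Section~\ref{concl} concludes. The proof of Theorem~\ref{thm4} can be read directly after Section~\ref{model}.

\section{System Model}\label{model}
\subsection{Notation and Definitions}
A \emph{word} is a sequence $x^n=(x_1,\ldots,x_n)$ of non-negative reals. We set $x_i=0$ for $i\le0$. For a sequence $p=(p_0,p_1,\ldots)$, we write
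$$(p*x)_i=\sum_{j\ge0}p_j\,x_{i-j}.$$
All sequences vanish at negative indices, so these sums are finite, and $*$ is commutative and associative. The $m$-fold iterate of $f$ is $f^m$, with $f^0(s)=s$. Logarithms are to base two.

\subsection{Channel Model}
The channel is described by non-negative coefficients $p=(p_0,p_1,\ldots)$. Given the input word $x^n$, the outputs are independent and
$$Y_i\sim\mathrm{Poisson}\big((p*x)_i\big),\qquad 1\le i\le n.$$
The channel is \emph{without ISI} if $p_j=0$ for all $j\ge1$.

\subsection{Transmitter Model}\label{Tx}
The production function $f$ is non-decreasing and satisfies $f(s)\ge s$. Let $\varphi=\lim_{m\to\infty}f^m(0)$. As in \cite{BGMN}, a finite $\varphi$ satisfies $f(\varphi)=\varphi$.\footnote{In \cite{BGMN} this identity is obtained by passing to the limit, which presumes that $f$ is left-continuous at $\varphi$. We take the identity as part of the model and assume no other continuity.} Hence $f$ maps the interval of storage levels $\mathcal S=[0,\varphi]\cap\mathbb R$ into itself.

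The storage is empty in slot $0$, so that slot carries no information and is omitted. A word $x^n$ is \emph{feasible} if $x_i\le s_i$ for $1\le i\le n$, where
$$s_1=f(0),\qquad s_{i+1}=f(s_i-x_i).$$
We say that $r_0,\ldots,r_n\in\mathcal S$ are \emph{reserves} for $x^n$ if
\begin{equation}\label{res}
x_i+r_i\le f(r_{i-1}),\qquad 1\le i\le n.
\end{equation}

\begin{lem}\label{lem:res}
A word $x^n$ is feasible if and only if it has reserves with $r_0=0$. More generally, $x^n$ preceded by $m$ zeros is feasible if and only if $x^n$ has reserves with $r_0\le f^m(0)$.
\end{lem}
\begin{IEEEproof}
The amount left just after releasing $x_i$ is $\ell_i=f(\ell_{i-1})-x_i$, where $\ell_0=f^m(0)$. Feasibility means that this recursion stays non-negative. If it does, take $r_i=\ell_i$. Conversely, given reserves with $r_0\le\ell_0$, induction gives $\ell_i\ge f(r_{i-1})-x_i\ge r_i\ge0$.
\end{IEEEproof}

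Thus any initial reserve $r_0<\varphi$ costs only a number of silent slots that does not depend on $n$.

\subsection{Channel Capacity}\label{cap}
A code with $M$ messages and length $n$ has rate $(\log M)/n$, and all its codewords must be feasible. The capacity $\mathcal C$, or $\mathcal C(p)$, is the supremum of the rates achievable with vanishing average error probability.

For $Y\sim\mathrm{Poisson}(p_0X)$ with $X\ge0$, and for $0\le c\le\infty$, let
$$R_c=\sup_{\E[X]\le c}I(X;Y),\qquad \tilde R_c=\sup_{X\le c}I(X;Y).$$
We use the following standard facts.
\begin{itemize}
\item[(A)] \emph{Shannon's coding theorem} \cite[Ch.~7]{Gallager}, \cite[Chs.~19--20]{PW}. A memoryless channel with a Borel input alphabet in $\mathbb R^d$ and a countable output alphabet has capacity $\sup I(X;Y)$, the supremum being over all input laws. The memoryless Poisson channel in which every codeword obeys $\sum_{i=1}^nx_i\le nc$ has capacity $R_c$. Both statements hold for average and for maximal error probability.
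\item[(B)] Mutual information is lower semicontinuous under weak convergence of the joint law \cite[Ch.~4]{PW}.
\item[(C)] If a $\mathrm{Poisson}(\lambda)$ number of objects receive independent labels with probabilities $a_j$, the label counts are independent $\mathrm{Poisson}(a_j\lambda)$ variables. A sum of independent Poisson variables is Poisson \cite[Ch.~1]{Kingman}.
\end{itemize}

\section{MC Network Without ISI}\label{noISI}
In this section $Y_i\sim\mathrm{Poisson}(p_0X_i)$. Since $R_0=\tilde R_0=0$, a lower bound of the form $R_\Delta$ or $\tilde R_\Delta$ needs proof only when $\Delta>0$. By Lemma~\ref{lem:cont} in the Appendix, it then suffices to prove it with $\Delta$ replaced by an arbitrary $c\in(0,\Delta)$.

\begin{thm}\label{thm1}
Let $\Delta_u=\sup_{s\in\mathcal S}\big(f(s)-s\big)$. Then
$$\tilde R_{\Delta_u}\le\mathcal C\le R_{\Delta_u}.$$
\end{thm}
\begin{IEEEproof}
A feasible word has reserves with $r_0=0$, and \eqref{res} gives $x_i\le\Delta_u+r_{i-1}-r_i$. Summing yields $\sum_ix_i\le n\Delta_u$, so $\mathcal C\le R_{\Delta_u}$ by (A).

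For $0<c<\Delta_u$, choose $s\in\mathcal S$ with $c+s\le f(s)$. Then $s<\varphi$, and the constant sequence $r_i=s$ satisfies \eqref{res} for every word in $[0,c]^n$. All these words are therefore feasible after a fixed number of silent slots, and $\mathcal C\ge\tilde R_c$ by (A).
\end{IEEEproof}

\begin{thm}\label{thm2}
Suppose that $\varphi=\infty$, and let $\Delta_\ell=\liminf_{s\to\infty}\big(f(s)-s\big)$. Then
$$\mathcal C\ge R_{\Delta_\ell}.$$
\end{thm}
\begin{IEEEproof}
Let $0<c<\Delta_\ell$. Choose $s\ge0$ such that $f(u)\ge u+c$ for all $u\ge s$, and choose $m$ with $f^m(0)\ge s$.

Take a word with $\sum_{i=1}^nx_i\le nc$ and extend it to all $i\ge1$ with period $n$. Put $T_k=\sum_{i=1}^k(c-x_i)$ for $k\ge0$. Since $T_{k+n}\ge T_k$, this sequence attains its minimum at some $t\in\{0,\ldots,n-1\}$. The numbers $r_i=s+T_{t+i}-T_t$ satisfy $r_0=s$, $r_i\ge s$, and
$$x_{t+i}+r_i=r_{i-1}+c\le f(r_{i-1}).$$
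By Lemma~\ref{lem:res}, the rotated word $(x_{t+1},\ldots,x_{t+n})$ is feasible after $m$ silent slots.

Now take any code with $M$ codewords obeying $\sum_ix_i\le nc$ and with maximal error probability $\epsilon$. At least $M/n$ codewords share the same $t$. Keep only these, send them rotated, and let the receiver undo the rotation before decoding. The channel is memoryless, so the error probability is still at most $\epsilon$. The new rate is at least $(\log M-\log n)/(n+m)$, and $\mathcal C\ge R_c$ follows from (A).
\end{IEEEproof}

\begin{remark}
If $f(s)=s+v$ with $v>0$, the two theorems give $\mathcal C=R_v$, as noted in \cite{BGMN}. In this case the last proof works with $c=v$ and $s=m=0$. So at every length $n$ and every maximal error probability, the storage constraint costs at most $\log n$ bits compared with the constraint $\sum_ix_i\le nv$.
\end{remark}

The next bound concerns a finite storage.

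\begin{thm}\label{thm3}
Suppose that $\varphi<\infty$. For $f(0)\le s\le\varphi$, let $q_{X|S}(\cdot|s)$ be a conditional distribution on $[0,s]$. Consider the Markov chain in which $S_1=f(0)$, $X_i$ is drawn from $q_{X|S}(\cdot|S_i)$, and $S_{i+1}=f(S_i-X_i)$. If the law of $S_i$ converges in total variation to $q_S$, then
$$\mathcal C\ge I(X;Y|S),$$
where $(S,X,Y)\sim q_S\,q_{X|S}\,p_{Y|X}$ and $p_{Y|X}$ is the Poisson channel.
\end{thm}
\begin{IEEEproof}
Lowering $r_n$ to $0$ preserves \eqref{res}. Every feasible word thus has reserves that begin and end at $0$, so a concatenation of feasible words is feasible. The feasible words of length $n$, which form a Borel set, can therefore serve as the letters of a memoryless channel. The word $X^n$ produced by the chain is feasible, so (A) gives $n\mathcal C\ge I(X^n;Y^n)$.

Given $S_i$, the output $Y_i$ is independent of $Y^{i-1}$. Hence $H(Y_i|Y^{i-1})\ge H(Y_i|S_i)$, and
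\begin{align*}
n\mathcal C&\ge\sum_{i=1}^n\big[H(Y_i|Y^{i-1})-H(Y_i|X_i)\big]\\
&\ge\sum_{i=1}^n\big[H(Y_i|S_i)-H(Y_i|X_i,S_i)\big]=\sum_{i=1}^n\E[g(S_i)],
\end{align*}
where $g(s)=I(X;Y|S=s)$. All these entropies, and the function $g$, are bounded by the entropy of a geometric law with mean $p_0\varphi$. Therefore $\E[g(S_i)]\to I(X;Y|S)$. Divide by $n$ and let $n\to\infty$.
\end{IEEEproof}

\section{MC Network With ISI}\label{ISI}
Now the coefficient sequence $p$ belongs to a known class $\mathcal P$, and only one terminal knows $p$ itself. The other terminal must use the same strategy for all $p\in\mathcal P$, and the error probability must vanish for all of them.

\begin{defi}[\cite{BGMN}]
We write $\tilde p\preceq p$ if $\tilde p=q*p$ for a non-negative sequence $q$ with $\sum_{j\ge0}q_j\le1$.
\end{defi}

We regard $q$ as the law of a random delay $J$. That is, $\mathbb P[J=j]=q_j$, and $J=\infty$ with the remaining probability. With the convention $x_{-\infty}=0$,
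\begin{equation}\label{delay}
(q*x)_i=\E[x_{i-J}].
\end{equation}

\begin{example}
If $0<\sum_j\tilde p_j\le p_0$, then $\tilde p\preceq(p_0,0,0,\ldots)$, with $q=\tilde p/p_0$.
\end{example}

\begin{thm}\label{thm4}
Let $f$ be as in Section~\ref{Tx} and also concave. If $\tilde p\preceq p$ for every $p\in\mathcal P$, then $\mathcal C(\tilde p)$ is achievable over $\mathcal P$ when only the transmitter knows $p$.
\end{thm}

\begin{thm}\label{thm5}
Let $f$ be as in Section~\ref{Tx}. If $\tilde p\preceq p$ for every $p\in\mathcal P$, then $\mathcal C(\tilde p)$ is achievable over $\mathcal P$ when only the receiver knows $p$.
\end{thm}

In both proofs we fix a code for $\tilde p$, and the informed terminal chooses $q$ with $\tilde p=q*p$. We reproduce the output law of the channel $\tilde p$ exactly. The rate and the error probability of the code are then unchanged, for every $p\in\mathcal P$.

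\begin{IEEEproof}[Proof of Theorem \ref{thm4}]
In place of the codeword $x$, send the first $n$ entries of $q*x$. Since $p*(q*x)=\tilde p*x$, the decoder for $\tilde p$ sees exactly the law it was designed for.

To check that $q*x$ is feasible, take reserves $r$ for $x$ with $r_0=0$, and put $r_i=0$ for $i<0$, including $i=-\infty$. As $f(0)\ge0$, inequality \eqref{res} now holds at every index $i\le n$. Apply it at the index $i-J$ and use Jensen's inequality:
$$\E[x_{i-J}]+\E[r_{i-J}]\le\E\big[f(r_{i-1-J})\big]\le f\big(\E[r_{i-1-J}]\big).$$
By \eqref{delay}, this is \eqref{res} for the word $q*x$ and the sequence $q*r$. That sequence starts at $(q*r)_0=0$, and it lies in the interval $\mathcal S$ because its terms are averages of finitely many points of $\mathcal S$. By Lemma~\ref{lem:res}, $q*x$ is feasible.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm5}]
Send the codeword $x$ unchanged. The receiver delays each counted molecule by an independent copy of $J$, and discards those delayed beyond slot $n$. By (C), the numbers moved from slot $k$ to slot $i$, for $1\le k\le i\le n$, are independent Poisson variables with means $q_{i-k}(p*x)_k$. The new counts in slots $1,\ldots,n$ are therefore independent and Poisson, with means $(q*p*x)_i=(\tilde p*x)_i$. The receiver applies the decoder for $\tilde p$ to them.
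\end{IEEEproof}

\begin{remark}
Without concavity, filtering can destroy feasibility. Let $f=1$ on $[0,1)$ and $f=10$ on $[1,10]$. The word $(0,10,0,10)$ is feasible. The filter $q=(0.95,0.05,0,\ldots)$ turns it into $(0,9.5,0.5,9.5)$, for which $s_4=1<9.5$. This limits the scheme; it does not decide whether Theorem~\ref{thm4} extends to non-concave $f$.
\end{remark}

\section{Conclusions}\label{concl}
The production constraint of \cite{BGMN} is equivalent to the existence of reserves satisfying \eqref{res}. These inequalities are preserved by delay and, for concave $f$, by averaging, which proves the theorem for an informed transmitter. Together with rotation and concatenation of codewords, they also yield the three theorems without ISI directly from the coding theorem for memoryless channels.

\appendix

\begin{lem}\label{lem:cont}
For $0<\Delta\le\infty$,
$$R_\Delta=\sup_{0<c<\Delta}R_c,\qquad \tilde R_\Delta=\sup_{0<c<\Delta}\tilde R_c.$$
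\end{lem}
\begin{IEEEproof}
Both quantities are non-decreasing in $c$, which gives ``$\ge$''. Conversely, let $X$ obey the mean or the peak constraint at level $\Delta$. For $k\ge2$, the input $X_k=\min\{(1-1/k)X,k\}$ obeys the same constraint at level $\min\{(1-1/k)\Delta,k\}<\Delta$. Let $Y_k$ be its output. Since $X_k\to X$ pointwise and Poisson probabilities are continuous in the mean, $(X_k,Y_k)$ converges weakly to $(X,Y)$. By (B), $I(X;Y)\le\liminf_kI(X_k;Y_k)$.
\end{IEEEproof}

\end{document}
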